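# Decentralized Riemannian optimization with learned Kronecker-product models: from $\mathcal O(1/K)$ to $\mathcal O(1/K^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Deng, Li and Li proved that their decentralized Riemannian natural gradient method reduces the squared gradient norm of an averaged negative log-likelihood to $\mathcal O(1/K)$ on the Stiefel and Grassmann manifolds. Later decentralized manifold methods have the same order. We improve this order with a method in which the agents learn a model of the global loss. Every iteration either lowers the objective or corrects the model, and the number of corrections does not depend on how far the iterates travel.

For losses with Lipschitz gradients and samples from a known finite set, we obtain $\mathcal O(K^{-3/2})$ from averaged values and gradients alone, and $\widetilde{\mathcal O}(K^{-2})$ if $K$ samples are also shared. These two results may require exponential local work. For losses with a summable expansion in Kronecker powers, which include all polynomial losses, the rates are $\mathcal O(K^{-3/2})$ and $\mathcal O(K^{-2})$ with polynomial local work. Their constants are independent of the ambient dimension, the number of agents and the amount of data. One global minimization improves the last rate to $\mathcal O(K^{-5/2})$.

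## 1 Introduction

We study the problem

$$
\min_{\Theta\in\mathcal M}\ \varphi(\Theta):=\frac1N\sum_{i=1}^N\frac1{|\mathcal D_i|}\sum_{j\in\mathcal D_i}\varphi(\Theta;z_j),\qquad \varphi(\Theta;z)=-\log p(y\mid f(x,\Theta)). \tag{1}
$$

Here $\mathcal M$ is the Stiefel manifold $\mathrm{St}(n,d)$ or the Grassmann manifold $\mathrm{Gr}(n,d)$. Agent $i$ stores the samples $z_j=(x_j,y_j)$, $j\in\mathcal D_i$, and communicates with its neighbors in a graph. The graph has a mixing matrix $W$ with second largest singular value $\sigma_2$.

Hu, Deng, Li and Li [1] proposed the decentralized Riemannian natural gradient method DRNGD for (1). Their main theorem assumes that the sample gradients and their two factors are Lipschitz, that the initial points are close together, and that the step sizes are small. Each iteration uses at least

$$
t_0=\left\lceil\log_{\sigma_2}\frac1{2\sqrt N}\right\rceil
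$$

communication rounds. The conclusion is that the smallest consensus error and the smallest squared gradient norm over $K$ iterations are $\mathcal O(1/K)$.

For an arbitrary smooth function in high-dimensional Euclidean space, this order is optimal [2]. Problem (1) has more structure. Every agent knows the formula of the loss, and $\varphi$ depends linearly on the unknown distribution of the data. We use this structure, and the compactness of $\mathcal M$, to obtain faster rates.

### 1.1 Literature review

All rates below refer to the squared gradient norm.

**Decentralized manifold methods.** Riemannian gradient tracking attains $\mathcal O(1/K)$ on the Stiefel manifold [3]. This has been extended to compact submanifolds [4], single-step consensus [5], a single communicated variable [6], and momentum [7]. The exponent is the same in all these works.

**Faster Euclidean rates.** Gradient methods attain $K^{-8/7}$ with a Lipschitz Hessian and $K^{-6/5}$ with a Lipschitz third derivative, up to logarithms [8, 9]. Without dependence on the dimension, these exponents are sharp for deterministic methods [10]. A bound on the nuclear norm of the Hessian also gives $\widetilde{\mathcal O}(K^{-6/5})$ [11].

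With constants that grow with the dimension, lazy Hessians give $K^{-4/3}$ [12], and cutting planes give $\widetilde{\mathcal O}(K^{-3/2})$ [13]. Tensor methods of order $q$ give $K^{-2q/(q+1)}$ [14], but use derivatives with $(nd)^q$ entries.

**Ideas used here.** Minimizing a gradient-corrected proxy with a proximal term goes back to DANE [15]; see [16] for nonconvex objectives. A fixed proxy improves the constant in the $\mathcal O(1/K)$ rate.

Our count of model corrections is the mistake-bound argument for the perceptron and for multiplicative weights [17, 18]. Hardt and Rothblum [19] used it to learn a dataset from queries, and Ullman [20] extended this to convex minimization queries. Least-change model updates are classical [21]. Jiang, Mokhtari and Patitucci [22] combined online learning of a Hessian with nonconvex optimization, obtaining $K^{-16/13}$ with a dimension-dependent constant. Their target matrix moves with the iterates, whereas our target is one fixed function. The sampling step is Maurey's empirical method [23]. Finite-time agreement was used for a decentralized Newton method in [24].

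### 1.2 Our contributions

We propose a decentralized Riemannian learned-model method (DRLM). Its iterations exchange one value and one gradient, and each takes at most $4t_0$ rounds.

- Theorem 1 gives an explicit bound of order $\Delta(L/K+B/K^{3/2})$. Here $\Delta$ is the initial objective gap, $L$ measures the part of $\varphi$ that the model cannot represent, and $B$ is the initial error of the model. The trivial model recovers the rate of [1] under fewer assumptions.

- Theorem 2 improves the exponent without assuming any more smoothness than [1].

- Theorem 3 gives $\mathcal O(K^{-2})$ with polynomial local work and a constant independent of $n$. This exponent exceeds that of the tensor methods in [14] for every fixed order.

| Losses | Values and gradients only | With $K$ shared samples | With samples and one global minimization |
|---|---|---|---|
| Lipschitz gradients, finite sample space | $K^{-3/2}$ † | | $K^{-2}\sqrt{\log K}$ † |
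| Summable Kronecker expansion | $K^{-3/2}$ | $K^{-2}$ | $K^{-5/2}$ † |
| Subspace learning and regularized matrix completion, known inputs | $K^{-3/2}$ | | |

The entries marked † may require exponential local work. The last two columns hold with high probability and disclose $K$ samples to the network. All results concern DRLM; we do not claim a faster rate for the unchanged DRNGD iteration.

### 1.3 Notation

We write $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, $\|\cdot\|_2$ for the spectral norm, and $\theta=\operatorname{vec}(\Theta)$. For $j\in\mathcal D_i$, let $\pi_j=1/(N|\mathcal D_i|)$, so that $\varphi=\sum_j\pi_j\varphi(\cdot\,;z_j)$.

Let $\mathcal U=\{\Theta:\|\Theta\|_2\le1\}$. This convex set contains $\mathrm{St}(n,d)$, and its elements satisfy $\|\Theta\|\le\sqrt d$. For a $C^1$ function $h$ on $\mathcal U$, we denote the Lipschitz constant of $\nabla h$ by $[h]$. This seminorm vanishes on affine functions.

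## 2 Preliminaries

### 2.1 Manifold optimization

On $\mathrm{St}(n,d)$, the Riemannian gradient is $\operatorname{grad}h(\Theta)=P_\Theta\nabla h(\Theta)$, where $P_\Theta$ is the orthogonal projection onto the tangent space.

We represent a point of $\mathrm{Gr}(n,d)$ by an orthonormal basis. The objective is then invariant under right multiplication by orthogonal matrices, so $\Theta^\top\nabla\varphi(\Theta)$ is symmetric. Hence

$$
P_\Theta\nabla\varphi(\Theta)=(I-\Theta\Theta^\top)\nabla\varphi(\Theta),
$$

which is the Grassmann gradient. It therefore suffices to treat $\mathcal M=\mathrm{St}(n,d)$.

### 2.2 Models of the global loss

**Definition 1.** A *model class* is a family $\{\psi_w:w\in\mathcal W\}$ of $C^1$ functions on $\mathcal U$, known to all agents and linear in $w$, such that

$$
[\psi_w-\psi_{w'}]\le\|w-w'\|_{\mathcal W}. \tag{2}
$$

We allow two geometries:

- $\mathcal W$ is a Hilbert space, and $V(w,w')=\frac12\|w-w'\|_{\mathcal W}^2$.
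- $\mathcal W$ is the probability simplex over a finite set, $\|\cdot\|_{\mathcal W}=c\|\cdot\|_1$, and $V(w,w')=c^2\,\mathrm{KL}(w\,\|\,w')$. The initial weight has full support.

In both cases $V(w,w')\ge\frac12\|w-w'\|_{\mathcal W}^2$. In the second case this is Pinsker's inequality.

### 2.3 Stationarity measure

As in [1], local copies $\Theta_1,\dots,\Theta_N$ with induced mean $\bar\Theta$ are *$\varepsilon$-stationary* if

$$
\frac1N\sum_i\|\Theta_i-\bar\Theta\|^2\le\varepsilon,\qquad \|\operatorname{grad}\varphi(\bar\Theta)\|^2\le\varepsilon.
$$

In DRLM all copies coincide, so only the second inequality needs proof.

## 3 Decentralized Riemannian learned-model method

### 3.1 Communication of values, gradients and samples

An *averaging step* $\operatorname{Avg}_\delta(\Theta)$ gives all agents the same pair $(v,G)$, with

$$
|v-\varphi(\Theta)|\le\delta,\qquad \|G-\nabla\varphi(\Theta)\|\le\delta.
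$$

Let $D_W$ be the diameter of the graph. There are two implementations, both with messages of $nd+1$ numbers.

The first sums the local pairs along a breadth-first spanning tree and broadcasts their mean. This gives $\delta=0$ in $2D_W$ rounds.

The second needs no tree or leader. The agents perform ordinary gossip with $W$, followed by $D_W$ rounds of entrywise maximum. Lemma 1 bounds the error.

*Sharing a sample* means making one draw $z_j$, with probabilities $\pi_j$, known to all agents. Agent 1 broadcasts a uniformly random agent index, and that agent broadcasts a uniformly random local sample. This takes at most $2D_W$ rounds, with messages the size of one sample. Given $K$ independent shared samples, we write $\hat\varphi$ for the average of their losses.

### 3.2 Our algorithm: DRLM

Suppose the current point is $\Theta$, the averaged pair there is $(v,G)$, and the model is $\psi_w$. Each agent forms

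$$
m(Y)=\psi_w(Y)+\langle G-\nabla\psi_w(\Theta),Y-\Theta\rangle+\frac\lambda2\|Y-\Theta\|^2. \tag{3}
$$

Finding an approximate stationary point of $m$ requires no communication.

Let $Y$ be such a trial point, let $s=Y-\Theta$, and let $(v^+,G^+)$ be the averaged pair at $Y$. The observed errors of the model are

$$
\begin{aligned}
a&=v^+-v-\langle G,s\rangle-\big(\psi_w(Y)-\psi_w(\Theta)-\langle\nabla\psi_w(\Theta),s\rangle\big),\\
e&=G^+-G-\big(\nabla\psi_w(Y)-\nabla\psi_w(\Theta)\big).
\end{aligned} \tag{4}
$$

They correspond to the linear functionals

$$
\ell_1(h)=\frac{\langle e,\nabla h(Y)-\nabla h(\Theta)\rangle}{\|e\|\,\|s\|},\qquad
\ell_2(h)=\frac{2\big(h(Y)-h(\Theta)-\langle\nabla h(\Theta),s\rangle\big)}{\|s\|^2}.
$$

Both satisfy

$$
|\ell_i(h)|\le[h], \tag{5}
$$

by the definition of $[h]$ and Taylor's inequality on the convex set $\mathcal U$. A *correction with $\ell$* replaces $w$ by

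$$
w^+=\operatorname*{argmin}_{w'\in\mathcal W}\big\{V(w',w)-\eta\,\ell(\psi_{w'})\big\}. \tag{6}
$$

**Algorithm 1 (DRLM).** The inputs are a common point $\Theta_0\in\mathcal M$, an initial model $w_0$, a damping parameter $\lambda>0$, and a tolerance $\varepsilon>0$. Set

$$
\gamma=\frac{\sqrt\varepsilon}5,\qquad \eta=\frac\lambda8,\qquad 0\le\delta\le\min\left\{\frac\gamma4,\ \frac{\gamma^2}{16\lambda(1+\sqrt d)}\right\}. \tag{7}
$$

Initialize $(\Theta,w)=(\Theta_0,w_0)$ and $(v,G)=\operatorname{Avg}_\delta(\Theta_0)$. Every agent repeats the following steps.

1. Find $Y\in\mathcal M$ with $m(Y)\le m(\Theta)$ and $\|\operatorname{grad}m(Y)\|\le\gamma$.
2. Compute $(v^+,G^+)=\operatorname{Avg}_\delta(Y)$. If $\|P_YG^+\|\le4\gamma$, return $Y$.
3. Compute $a$ and $e$ from (4), and perform one of the following:
   - If $\|e\|>2\lambda\|s\|$, correct $w$ with $\ell_1$.
   - Otherwise, if $a>\lambda\|s\|^2/4$, correct $w$ with $\ell_2$.
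   - Otherwise, *move*: set $(\Theta,v,G)=(Y,v^+,G^+)$.

All agents use the same deterministic solver in Step 1, so their variables remain identical. Riemannian gradient descent suffices; see Appendix B. If the initial points differ, one of them is broadcast first. No closeness of the initial points is needed.

### 3.3 Practical models

**Weights on the sample space.** Suppose the samples belong to a known finite set $\mathcal Z$, with $|\mathcal Z|\ge2$, and $[\varphi(\cdot\,;z)]\le L_g$ for all $z\in\mathcal Z$. Take

$$
\psi_w=\sum_{z\in\mathcal Z}w_z\,\varphi(\cdot\,;z), \tag{8}
$$

with the simplex geometry and $c=L_g$. Inequality (2) follows from the triangle inequality. The correction is

$$
w_z^+\propto w_z\exp\big(\eta\,\ell(\varphi(\cdot\,;z))/L_g^2\big).
$$

This is an exponentiated-gradient step on the unknown data distribution.

**Kronecker powers.** Let $\mathcal W=\bigoplus_{q\ge2}\mathbb R^{(nd)^q}$ be the Hilbert sum, and take

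$$
\psi_w(\Theta)=\sum_{q\ge2}c_q\langle w_q,\theta^{\otimes q}\rangle,\qquad c_q=q^{-3}d^{1-q/2}. \tag{9}
$$

Inequality (2) is verified in Appendix A.5. The tensors $w_q$ need not be stored. With the kernel

$$
\kappa(\Theta,Z)=d^2\sum_{q\ge2}q^{-6}\big(\langle\Theta,Z\rangle/d\big)^q,
$$

the correction reads

$$
\psi_{w^+}(Z)=\psi_w(Z)+\eta\,\ell\big(\kappa(\cdot,Z)\big).
$$

Thus each correction is stored as at most three $n\times d$ matrices, and it updates Kronecker-product approximations of derivatives of all orders.

**Subspace learning and matrix completion.** The subspace learning loss in [1] is

$$
\tfrac12\|X_j\Theta u_j-y_j\|^2,\qquad u_j=\operatorname*{argmin}_u\big\{\tfrac12\|X_j\Theta u-y_j\|^2+\mu\|u\|^2\big\},
$$

where $\mu>0$. Solving for $u_j$ shows that this loss equals

$$
\tfrac12\langle y_jy_j^\top,Q_j(\Theta)^2\rangle,\qquad Q_j(\Theta)=\Big(I+\frac{X_j\Theta\Theta^\top X_j^\top}{2\mu}\Big)^{-1}.
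$$

Regularized matrix completion is the case in which $X_j$ selects the observed rows of column $j$. Some regularization is needed, since that loss can be discontinuous when $\mu=0$.

If the inputs $X_j$ and weights $\pi_j$ are known to all agents, take the Hilbert class

$$
\psi_w=\frac12\sum_j\pi_j\langle w_j,Q_j^2\rangle,\qquad
\|w\|_{\mathcal W}^2=c^2\sum_j\pi_j\|w_j\|^2,\qquad c=\frac4\mu\max_j\|X_j\|_2^2. \tag{10}
$$

For matrix completion, this requires the observation pattern but none of the observed entries.

### 3.4 Convergence analysis

**Assumption 1.** The matrix $W$ is symmetric, nonnegative and doubly stochastic, with $0<\sigma_2<1$.

**Assumption 2.** Every loss $\varphi(\cdot\,;z)$ is $C^1$ on $\mathcal U$. Its gradient is $L_g$-Lipschitz and has norm at most $C_g$.

We do not need the factorization of the gradient, or the Lipschitz continuity of its factors, used in [1].

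**Assumption 3.** There is $w^*\in\mathcal W$ such that

$$
[\varphi-\psi_{w^*}]\le L,\qquad 2V(w^*,w_0)\le B^2.
$$

Assumption 3 follows from Assumption 2 for the trivial class $\mathcal W=\{0\}$, with $L=L_g$ and $B=0$. Throughout, $\Delta>0$ is an upper bound on $\varphi(\Theta_0)-\min_{\mathcal M}\varphi$. One may always take $\Delta=2C_g\sqrt d$.

The first lemma compares the cost of an iteration with that in [1]. All proofs are in Appendix A.

**Lemma 1.** *Under Assumption 1, $D_W\le2t_0$. Hence exact averaging and sharing a sample each take at most $4t_0$ rounds.*

*Moreover, let $\xi_1,\dots,\xi_N$ be local vectors with mean $\bar\xi$. After $t$ gossip rounds and $D_W$ rounds of entrywise maximum, all agents hold the same vector, whose distance from $\bar\xi$ is at most*

$$
\sigma_2^t\Big(\sum_i\|\xi_i-\bar\xi\|^2\Big)^{1/2}.
$$

The second lemma shows that every iteration makes one of two kinds of progress.

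**Lemma 2.** *Suppose Assumption 3 holds and $\lambda\ge8L$. Every iteration that does not return is well defined. A move lowers $v$ by at least $\gamma^2/(4\lambda)$. A correction lowers $V(w^*,w)$ by at least $\lambda^2/128$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\lambda\ge8L$. Algorithm 1 returns an $\varepsilon$-stationary point after at most*

$$
\frac{100\lambda\Delta}{\varepsilon}+\frac{64B^2}{\lambda^2}+2 \tag{11}
$$

*iterations. In particular, suppose $L+B>0$ and $K\ge6$. Set $\lambda=8L+16B/\sqrt K$ and $\varepsilon=400\lambda\Delta/K$. Using at most $K$ averaging steps, all agents obtain the same point $Y$, and*

$$
\|\operatorname{grad}\varphi(Y)\|^2\le3200\,\Delta\left(\frac LK+\frac{2B}{K^{3/2}}\right). \tag{12}
$$

The remaining results use the parameter choice of Theorem 1, with $K\ge6$ and failure probability $p\in(0,1)$. With exact averaging, they take at most $4t_0K$ rounds without shared samples and $8t_0K$ rounds with them, after the tree has been set up.

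**Theorem 2 (Lipschitz gradients).** *Suppose Assumption 1 holds. Suppose the samples lie in a known finite set $\mathcal Z$ on which Assumption 2 holds. Use the model (8) with uniform $w_0$.*

*(i) Using values and gradients only,*

$$
\|\operatorname{grad}\varphi(Y)\|^2\le\frac{6400\,L_g\Delta\sqrt{2\log|\mathcal Z|}}{K^{3/2}}.
$$

*(ii) Share $K$ samples and let $\Theta_0$ minimize $\hat\varphi$ over $\mathcal M$. With probability at least $1-p$,*

$$
\|\operatorname{grad}\varphi(Y)\|^2=\mathcal O\left(\frac{L_gC_g\sqrt{d\,\log|\mathcal Z|\,\big(nd\log K+\log(2/p)\big)}}{K^2}\right),
$$

*with an absolute implied constant.*

**Remark 1.** The quantity $\log|\mathcal Z|$ is proportional to the number of bits needed to encode one sample. Part (i) has a better order than $L_g\Delta/K$ once $K$ exceeds this number.

Continuous samples can be rounded. Suppose they lie in a bounded subset of $\mathbb R^r$ and the loss gradient is Lipschitz in $z$. Replacing each sample by a nearest point of a $1/K$-net changes the gradient by $\mathcal O(1/K)$, and gives $\log|\mathcal Z|=\mathcal O(r\log K)$.

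Evaluating (8) involves a sum over $\mathcal Z$. The next theorem avoids this cost.

**Theorem 3 (Kronecker expansions).** *Suppose Assumptions 1 and 2 hold. Suppose that, on $\mathcal U$, every sample loss has an expansion*

$$
\varphi(\Theta;z_j)=\sum_{q\ge0}\langle T_{j,q},\theta^{\otimes q}\rangle,\qquad
\sum_{q\ge2}q^6d^{q-2}\|T_{j,q}\|^2\le B_0^2, \tag{13}
$$

*where $B_0>0$. Use the model (9), and put $c_p=1+\sqrt{2\log(2/p)}$.*

*(i) With $w_0=0$, using values and gradients only,*

$$
\|\operatorname{grad}\varphi(Y)\|^2\le\frac{6400\,B_0\Delta}{K^{3/2}}.
$$

*(ii) Share $K$ samples and take $\hat\varphi$, with its affine part removed, as the initial model. With probability at least $1-p$,*

$$
\|\operatorname{grad}\varphi(Y)\|^2\le\frac{6400\,c_pB_0\Delta}{K^2}.
$$

*(iii) If, in addition, $\Theta_0$ minimizes $\hat\varphi$ over $\mathcal M$, then with probability at least $1-p$,*

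$$
\|\operatorname{grad}\varphi(Y)\|^2\le\frac{6400\,c_p^2B_0\big(2C_g\sqrt d+B_0d\big)}{K^{5/2}}.
$$

**Remark 2.** Condition (13) does not involve the ambient dimension for losses of the form $g_j(X_j\Theta)$. Indeed, if $S_{j,q}$ are the Taylor tensors of $g_j$ at zero, then

$$
\|T_{j,q}\|\le\|X_j\|_2^q\,\|S_{j,q}\|.
$$

For example, the principal component loss $-\|\Theta^\top x\|^2$ satisfies (13) with $B_0=8\sqrt d\,\|x\|^2$. The dictionary learning loss $-\|\Theta^\top x\|_4^4$ satisfies it with $B_0=64d^{3/2}\|x\|^4$.

A loss $g(\langle X,\Theta\rangle)$ satisfies (13) whenever $g$ is analytic in a disc about zero of radius greater than $\sqrt d\,\|X\|$. This includes Poisson regression, and logistic regression when $\sqrt d\,\|X\|<\pi$.

**Remark 3.** For homogeneous data, local samples can replace shared ones. Suppose all samples are independent and identically distributed, and each agent holds $S$ of them. Let agent 1 perform the model computations, starting from its own loss, and broadcast the trial points. Then $\mathbb E\|w^*-w_0\|_{\mathcal W}^2\le B_0^2/S$. By Markov's inequality and (12), the rate is $\mathcal O\big(B_0\Delta/(\sqrt{pS}\,K^{3/2})\big)$ with probability at least $1-p$. No sample leaves its agent.

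**Corollary 1.** *Consider subspace learning or regularized matrix completion with known inputs, under Assumption 1. The model (10), with $w_0=0$, gives*

$$
\|\operatorname{grad}\varphi(Y)\|^2\le\frac{25600\,\Delta\,\max_j\|X_j\|_2^2\,\max_j\|y_j\|^2}{\mu K^{3/2}}.
$$

## 4 Concluding remarks

The $\mathcal O(1/K)$ rate for problem (1) improves when the agents retain what earlier messages reveal about the global loss. A correction remains useful on the entire manifold, so the damping can be taken of order $K^{-1/2}$. With $K$ shared samples and a summable Kronecker expansion, it can be taken of order $K^{-1}$.

The method trades local computation for communication and requires agreement on every trial point. We have not proved matching lower bounds or performed numerical experiments. We also do not know whether $\mathcal O(K^{-2})$ is attainable with polynomial local work and no shared samples.

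## Appendix A. Proofs in Subsection 3.4

### A.1 Proof of Lemma 1

Every entry of $W^{2t_0}$ differs from $1/N$ by at most $\sigma_2^{2t_0}\le1/(4N)$. All entries are therefore positive, which gives $D_W\le2t_0$.

Let $\xi_i'$ be the vectors after $t$ gossip rounds. They satisfy

$$
\sum_i\|\xi_i'-\bar\xi\|^2\le\sigma_2^{2t}\sum_i\|\xi_i-\bar\xi\|^2.
$$

After $D_W$ maximum rounds, every agent holds the entrywise maximum of the $\xi_i'$. In each coordinate, the squared error of this maximum is at most the sum of the agents' squared errors. Summing over coordinates proves the bound. ∎

### A.2 Proof of Lemma 2

Definitions (3) and (4) give the identities

$$
v^+-v=a+m(Y)-m(\Theta)-\frac\lambda2\|s\|^2,\qquad G^+=e+\nabla m(Y)-\lambda s.
$$

The algorithm has not returned, so $\|P_YG^+\|>4\gamma$. The two conditions in Step 1 now imply

$$
v^+-v\le a-\frac\lambda2\|s\|^2,\qquad \|e\|+\lambda\|s\|>3\gamma. \tag{14}
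$$

Put $h=\varphi-\psi_w$. Since $\|s\|\le2\sqrt d$, the accuracy of averaging and (7) give

$$
\big\|e-\big(\nabla h(Y)-\nabla h(\Theta)\big)\big\|\le2\delta\le\frac\gamma2, \tag{15}
$$

$$
\big|a-\big(h(Y)-h(\Theta)-\langle\nabla h(\Theta),s\rangle\big)\big|\le2(1+\sqrt d)\delta\le\frac{\gamma^2}{8\lambda}. \tag{16}
$$

*Case 1: $\|e\|>2\lambda\|s\|$.* By (14), $\|e\|>2\gamma$. Then (15) implies $s\ne0$, and

$$
\ell_1(h)\ge\frac{\|e\|-\gamma/2}{\|s\|}\ge\frac{3\|e\|}{4\|s\|}>\frac{3\lambda}2.
$$

*Case 2: $\|e\|\le2\lambda\|s\|$.* By (14), $\lambda\|s\|>\gamma$. Hence $s\ne0$ and $\lambda\|s\|^2>\gamma^2/\lambda$.

If $a\le\lambda\|s\|^2/4$, the algorithm moves, and (14) gives

$$
v^+-v\le-\frac\lambda4\|s\|^2\le-\frac{\gamma^2}{4\lambda}.
$$

If $a>\lambda\|s\|^2/4$, then (16) gives

$$
\ell_2(h)\ge\frac2{\|s\|^2}\left(\frac\lambda4\|s\|^2-\frac{\gamma^2}{8\lambda}\right)\ge\frac\lambda4.
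$$

Thus every correction uses a functional $\ell$ with $\ell(\varphi-\psi_w)\ge\lambda/4$. By (5) and Assumption 3,

$$
\ell(\psi_{w^*}-\psi_w)\ge\frac\lambda4-L\ge\eta. \tag{17}
$$

In either geometry, the minimizer in (6) satisfies the three-point identity

$$
V(w^*,w^+)=V(w^*,w)-V(w^+,w)+\eta\,\ell(\psi_{w^+}-\psi_{w^*}).
$$

This follows by expanding squares in the Hilbert case, and by substituting the exponential update in the simplex case. Put $\rho=\|w^+-w\|_{\mathcal W}$. Inequalities (2) and (5) give $\ell(\psi_{w^+}-\psi_w)\le\rho$. Together with (17), this yields

$$
V(w^*,w^+)-V(w^*,w)\le-\frac{\rho^2}2+\eta\rho-\eta^2\le-\frac{\eta^2}2=-\frac{\lambda^2}{128}.
$$

This proves the lemma. ∎

### A.3 Proof of Theorem 1

A returned point satisfies $\|\operatorname{grad}\varphi(Y)\|\le4\gamma+\delta\le\sqrt\varepsilon$, and all agents hold it. It is therefore $\varepsilon$-stationary.

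The stored value $v$ changes only at moves. It starts at no more than $\varphi(\Theta_0)+\delta$, and never falls below $\min_{\mathcal M}\varphi-\delta$. By Lemma 2 and (7), the number of moves is at most

$$
\frac{4\lambda(\Delta+2\delta)}{\gamma^2}\le\frac{100\lambda\Delta}\varepsilon+\frac12.
$$

The quantity $V(w^*,w)$ changes only at corrections. It is nonnegative and starts at no more than $B^2/2$. Hence there are at most $64B^2/\lambda^2$ corrections. Adding the final iteration proves (11).

With the stated parameters, each of the first two terms in (11) is at most $K/4$. Including initialization, there are at most $K/2+3\le K$ averaging steps. Substituting $\lambda$ into $\varepsilon=400\lambda\Delta/K$ gives (12). ∎

### A.4 Proof of Theorem 2

Let $w_z^*=\sum_{j:z_j=z}\pi_j$. Then $\psi_{w^*}=\varphi$ and $\mathrm{KL}(w^*\,\|\,w_0)\le\log|\mathcal Z|$. Assumption 3 holds with

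$$
L=0,\qquad B=L_g\sqrt{2\log|\mathcal Z|}.
$$

This proves (i).

For (ii), put $h=\varphi-\hat\varphi$. Choose a maximal $2\sqrt{d/K}$-separated subset $\mathcal N$ of $\mathcal M$. It is a net of that radius, and comparison of volumes gives $|\mathcal N|\le(1+\sqrt K)^{nd}$. Set

$$
\Lambda=nd\log(1+\sqrt K)+\log(2/p).
$$

For each $\Theta\in\mathcal M$, we have $|\varphi(\Theta;z)-\varphi(0;z)|\le C_g\sqrt d$. Hoeffding's inequality and a union bound show that, with probability at least $1-p$,

$$
|h(\Theta)-h(0)|\le C_g\sqrt{2d\Lambda/K}\qquad\text{for all }\Theta\in\mathcal N.
$$

Since $h$ is $2C_g$-Lipschitz, on this event

$$
\max_{\mathcal M}h-\min_{\mathcal M}h\le2C_g\sqrt{d/K}\,\big(4+\sqrt{2\Lambda}\big).
$$

Let $\Theta^*$ minimize $\varphi$ over $\mathcal M$. Because $\Theta_0$ minimizes $\hat\varphi$,

$$
\varphi(\Theta_0)-\varphi(\Theta^*)\le h(\Theta_0)-h(\Theta^*). \tag{18}
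$$

We may therefore take $\Delta=2C_g\sqrt{d/K}\,(4+\sqrt{2\Lambda})$ in (i). This proves (ii). ∎

### A.5 Proof of Theorem 3

We first verify that (9) is a model class. At a point of $\mathcal U$, the second derivative of its $q$th term in a unit direction has absolute value at most

$$
c_q\,q(q-1)\,d^{(q-2)/2}\|w_q\|\le\|w_q\|/q.
$$

The series and its first two derivatives converge uniformly on $\mathcal U$. By the Cauchy–Schwarz inequality,

$$
[\psi_w]\le\Big(\sum_{q\ge2}q^{-2}\Big)^{1/2}\|w\|_{\mathcal W}\le\|w\|_{\mathcal W}.
$$

This gives (2).

Set $w^{(j)}=(T_{j,q}/c_q)_{q\ge2}$ and $w^*=\sum_j\pi_jw^{(j)}$. Condition (13) says that $\|w^{(j)}\|_{\mathcal W}\le B_0$. The difference $\varphi-\psi_{w^*}$ is affine, so $L=0$. For $w_0=0$ we may take $B=B_0$, proving (i).

For the other parts, let $\xi_1,\dots,\xi_K$ be independent copies of a Hilbert-space random vector of norm at most $M$. Put

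$$
Z=\Big\|\frac1K\sum_{k=1}^K\xi_k-\mathbb E\xi_1\Big\|.
$$

Independence gives $\mathbb EZ\le(\mathbb EZ^2)^{1/2}\le M/\sqrt K$. Changing one vector changes $Z$ by at most $2M/K$. McDiarmid's inequality therefore gives

$$
\Pr(Z\ge\mathbb EZ+u)\le\exp\big(-Ku^2/(2M^2)\big).
$$

Consequently,

$$
\Pr\big(Z>c_pM/\sqrt K\big)\le p/2. \tag{19}
$$

In (ii), $w_0$ is the mean of $K$ independent copies of $w^{(j)}$, whose expectation is $w^*$. By (19), with probability at least $1-p/2$, Assumption 3 holds with $L=0$ and $B=c_pB_0/\sqrt K$. Substituting into (12) proves (ii).

For (iii), apply (19) also to the vectors $\nabla\varphi(0;z_j)$. With probability at least $1-p$, the preceding bound on $\|w^*-w_0\|_{\mathcal W}$ holds, and $h=\varphi-\hat\varphi$ satisfies

$$
[h]\le\frac{c_pB_0}{\sqrt K},\qquad \|\nabla h(0)\|\le\frac{c_pC_g}{\sqrt K}.
$$

For $\Theta\in\mathcal M$, Taylor's inequality gives

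$$
|h(\Theta)-h(0)|\le\sqrt d\,\|\nabla h(0)\|+\frac d2[h].
$$

By (18), we may take

$$
\Delta=\frac{c_p\big(2C_g\sqrt d+B_0d\big)}{\sqrt K}.
$$

Theorem 1 is deterministic, so it applies on this event even though $\Theta_0$ and $w_0$ depend on the same samples. This proves (iii). ∎

### A.6 Proof of Corollary 1

Let $Q=(I+AA^\top)^{-1}$, and differentiate along $A+tE$ at $t=0$. With $F=EA^\top+AE^\top$,

$$
Q'=-QFQ,\qquad Q''=2QFQFQ-2QEE^\top Q.
$$

The singular value decomposition of $A$ gives

$$
\|Q\|_2\le1,\qquad \|QA\|_2\le\tfrac12,\qquad \|Q^{1/2}A\|_2\le1.
$$

It follows that

$$
\|Q'\|\le\|E\|,\qquad \|Q^{1/2}FQ\|\le\tfrac32\|E\|,\qquad \|Q''\|\le\tfrac{13}2\|E\|^2.
$$

Hence $\|(Q^2/2)''\|\le\frac{15}2\|E\|^2$. Substituting $A=X_j\Theta/\sqrt{2\mu}$ shows that

$$
\big[\tfrac12\langle w_j,Q_j^2\rangle\big]\le\frac{4\|X_j\|_2^2}\mu\,\|w_j\|.
$$

This verifies Assumption 2. By the Cauchy–Schwarz inequality, it also gives (2) for the class (10).

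Take $w_j^*=y_jy_j^\top$. Then $\psi_{w^*}=\varphi$, so Assumption 3 holds with $L=0$ and $B=c\max_j\|y_j\|^2$. Now apply (12). ∎

## Appendix B. The cost of the local step

Suppose the hypotheses of Theorem 1 hold. By Lemma 2, $\|w-w^*\|_{\mathcal W}\le B$ throughout the run. The function (3) therefore satisfies

$$
[m]\le H:=L_g+L+B+\lambda,\qquad \sup_{\mathcal U}\|\nabla m\|\le\Gamma:=C_g+\delta+2H\sqrt d.
$$

For a tangent vector $\xi$ at $Z\in\mathcal M$, the polar retraction is $R_Z(\xi)=(Z+\xi)(I+\xi^\top\xi)^{-1/2}$. Since $Z^\top\xi$ is skew-symmetric,

$$
\|R_Z(\xi)-Z\|^2=2\operatorname{tr}\big(I-(I+\xi^\top\xi)^{-1/2}\big)\le\|\xi\|^2,
$$

$$
\|R_Z(\xi)-Z-\xi\|=\big\|(I+\xi^\top\xi)^{1/2}-I\big\|\le\tfrac12\|\xi\|^2.
$$

Consequently,

$$
m(R_Z(\xi))\le m(Z)+\langle\operatorname{grad}m(Z),\xi\rangle+\frac{H+\Gamma}2\|\xi\|^2.
$$

Start Riemannian gradient descent at $\Theta$ with step size $1/(H+\Gamma)$. Until the condition in Step 1 is met, each step lowers $m$ by at least $\gamma^2/(2(H+\Gamma))$. The range of $m$ on $\mathcal M$ has length at most $2\Gamma\sqrt d$. Hence at most

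$$
\frac{100\,\Gamma(H+\Gamma)\sqrt d}{\varepsilon}
$$

steps are needed.

For the model (9), each gradient evaluation involves at most $K$ corrections and $K$ sampled losses. A correction costs $\mathcal O(nd)$ arithmetic operations, plus evaluations of the first two derivatives of the scalar function defining $\kappa$. For the model (10), a gradient evaluation requires one pass over the known inputs. Thus the local work in Theorem 3(i)–(ii) and Corollary 1 is polynomial.
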